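# A Fourth-Root Law for Brownian Bridge Diffusion Models under General Mixture-of-Gaussians Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Schedule design for Brownian Bridge Diffusion Models (BBDM) has been studied under a Mixture-of-Gaussians (MoG) prior by freezing the component label. We analyze the oracle sampler itself, allowing different covariances for different components and assuming no separation. One explicit schedule with $S$ steps attains per-coordinate squared Wasserstein error $\tilde O(d^{1/4}/S)$ in dimension $d$, for every normalized MoG prior and every linear degradation. The number of components enters only through logarithms. This rate is optimal up to logarithms, since a single two-component prior forces it on every schedule. More precisely, the rate is governed by a spectral index $\kappa\in[1,d^{1/4}]$, and polylogarithmically many steps suffice when the covariances are bounded. The obstruction is invisible with a frozen label: the sampler's covariance deficit acts as false evidence for low-variance components and changes the mixture weights. The results also hold for the ancestral DDPM sampler.

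## 1 Introduction

A Brownian bridge diffusion model restores a signal by running a stochastic chain from the degraded observation to a clean sample (Li et al., 2023). Even with a perfect denoiser, a finite chain only approximates the posterior. The basic design questions are how many steps it needs, and whether one schedule can serve all priors and degradations.

Levi and Elad (2026) study these questions under a MoG prior. Because the exact chain is nonlinear, they draw a component label once and keep it fixed. This selected-label surrogate has the correct weights and component means, and its only error is a covariance deficit. They support it by a self-consistency theorem for well-separated components with a shared covariance. The accuracy of the exact chain, and its optimization over all valid schedules, remained open.

When covariances differ, the deficit interacts with the label. At each step the denoiser infers the component from the current state. That state has too little variance, so the inference favors low-variance components, and later steps reinforce the choice.

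The following heuristic locates the critical number of steps. Let the signal have unit variance per coordinate, and let $t$ be the signal-to-noise ratio. Components that are far apart per coordinate become distinguishable by $t\approx d^{-1/2}$, so only a label bias acquired by then can cause a large error. At that time, at most about $\sqrt d$ directions carry more signal than noise. A relative variance deficit of $1/S$ in $\sqrt d$ directions amounts to $d^{1/4}/S$ standard deviations of evidence. We prove that this is the true worst-case error, up to logarithms.

Our contributions are as follows. (i) We give a universal schedule and bound the error of the exact chain for arbitrary MoG priors and linear degradations. (ii) We prove a lower bound over all valid schedules that matches it up to logarithms. (iii) We deduce when the selected-label surrogate is reliable, and show that the Wasserstein-oriented schedule derived from it can lose a component at every step budget.

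Section 2 fixes the setting, Sections 3–5 state the results, and Section 6 reviews related work. All proofs are in the appendices.

## 2 Background and Problem Setup

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The letters $c,C$ denote positive absolute constants whose values may change.

### 2.1 Linear measurement model and MoG prior

Let
$$p(x_0)=\sum_{r=1}^R\pi_r\,\mathcal N(x_0;\mu_r,\Sigma_r),\qquad y\mid x_0\sim\mathcal N(Hx_0,\sigma_y^2I),$$
with $x_0\in\mathbb R^d$, $\pi_r>0$, $\Sigma_r\succ0$ and $\sigma_y>0$. The prior is *normalized* if
$$|\mu_r|^2+\operatorname{tr}\Sigma_r\le d\qquad\text{for all }r.$$
Every finite mixture is normalized after a change of units. The posterior is a mixture $\sum_r\gamma_{r|y}\,\mathcal N(\mu_{r|y},\Sigma_{r|y})$. Its covariances $\Sigma_{r|y}=(\Sigma_r^{-1}+\sigma_y^{-2}H^\top H)^{-1}\preceq\Sigma_r$ do not depend on $y$.

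### 2.2 The oracle chain in the precision scale

The bridge has marginals $x_s\mid x_0,y\sim\mathcal N((1-m_s)x_0+m_sy,\delta_sI)$ for $s=0,\dots,S$. Put $\rho_s=(1-m_s)^2/\delta_s$. For increasing $m_s$, the valid schedules are those with
$$\infty=\rho_0>\rho_1\ge\dots\ge\rho_{S-1}>\rho_S=0.$$
The *oracle chain* is the BBDM sampler with the exact denoiser $\mathbb E[x_0\mid x_s,y]$.

Set $N=S-1$. For $s=S-k$, define
$$t_k=\rho_s,\qquad h_k=t_{k+1}-t_k,\qquad Y_k=\frac{1-m_s}{\delta_s}(x_s-m_sy),\qquad Y_0=0.$$
The posterior of $x_0$ given $(x_s,y)$ is
$$\nu_k(dx)\propto e^{\langle Y_k,x\rangle-t_k|x|^2/2}\,p(x\mid y)\,dx.$$
It is a mixture $\sum_r\gamma_{r,k}\,\mathcal N(u_{r,k},A_{r,k})$ with deterministic covariances $A_{r,k}=(\Sigma_{r|y}^{-1}+t_kI)^{-1}$. A bar denotes an average with weights $\gamma_{r,k}$, so the denoiser is $\bar u_k$.

Substituting the reverse coefficients (Levi and Elad, 2026, Appendix F.2) turns the oracle chain into
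$$Y_{k+1}=Y_k+h_k\bar u_k+\sqrt{h_k}\,g_k\quad(0\le k<N),\qquad \hat x_0=\bar u_N,\tag{1}$$
with independent $g_k\sim\mathcal N(0,I)$. This is the Euler scheme for stochastic localization (Eldan, 2013; Montanari, 2023). It is also the ancestral DDPM sampler with variance $\tilde\beta_t$ (Ho et al., 2020), started at zero signal-to-noise ratio. The case $H=0$ is unconditional generation.

### 2.3 Error criterion and spectral index

We measure the per-coordinate posterior error
$$\mathcal E=\frac1d\,\mathbb E_y\,W_2^2\big(p(x_0\mid y),\,p_{\rm Oracle}(\hat x_0\mid y)\big).$$
Up to the factor $1/d$, this is the quantity for which Levi and Elad's objective $J^{W_2}_{\rm MOG}$ is a proxy.

Let $v_{r,i}$ be the eigenvalues of $\Sigma_{r|y}$. The *spectral index* $\kappa$ is defined by
$$\kappa^2=\max\Big\{1,\ \max_r\frac1d\sum_{i=1}^d\min(v_{r,i},\sqrt d)^2\Big\}.$$
For a normalized prior $\sum_iv_{r,i}\le d$, so
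$$\kappa\le d^{1/4},\qquad \kappa^2\le\max\{1,\max_r\|\Sigma_r\|\}.\tag{2}$$

## 3 A Universal Schedule

For $S\ge2$, consider the geometric schedule
$$\rho_s=\frac{(dS)^{(S-s)/(S-1)}-1}{4d},\qquad s=1,\dots,S.\tag{3}$$
It is realized by $m_s=s/S$ and $\delta_s=(1-m_s)^2/\rho_s$ at the interior steps, and it depends only on $d$ and $S$.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every normalized MoG prior, every $H$ and every $\sigma_y$, the oracle chain with schedule (3) satisfies*
$$\mathcal E\le\frac{C\,\kappa\,\log^9(RdS)}{S}$$
*whenever the right-hand side is at most one.*

Theorem 3.1 requires no separation, common eigenbasis, or lower bound on the weights or eigenvalues. By (2), $\tilde O(d^{1/4}/\varepsilon)$ steps always give $\mathcal E\le\varepsilon$. For bounded covariances, $\tilde O(1/\varepsilon)$ steps suffice.

The proof cannot rely on the label having the correct law, because at these budgets it need not. It shows instead that a component with appreciable weight must have predicted the chain's earlier motion well (Proposition B.1). Weight can therefore pass only between nearby components. Early in the chain, very little weight is misassigned. Later, all of it may be misassigned, but it travels only a short distance. Appendices A–C give the details.

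## 4 The Loss of Mixture Weights

Fix $\kappa\le d^{1/4}$. Split the coordinates into blocks of sizes $d_1=\lfloor d/(8\kappa^2)\rfloor$ and $d_2=d-d_1$. Take $H=0$ and the prior $\frac12\mathcal N(0,\Sigma_1)+\frac12\mathcal N(0,\Sigma_2)$, where
$$\Sigma_1=\kappa^2I_{d_1}\oplus\tfrac14I_{d_2},\qquad \Sigma_2=(\kappa^2+\kappa)I_{d_1}\oplus\tfrac12I_{d_2}.\tag{4}$$
For $\kappa\ge1$ this prior is normalized and has spectral index at most $\kappa$. The deficit in the first block biases the label, and the label then sets the variance of the second block.

**Theorem 4.1.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa_0\le\kappa\le d^{1/4}$ and $S\le\exp(\kappa^{1/10})$. For the prior (4) and every valid $S$-step schedule,*
$$\mathcal E\ge c\min\{1,\kappa/S\}.$$

The prior is fixed before the schedule, so tuning the schedule to the prior does not help. Appending $d$ independent, observed, standard Gaussian coordinates gives an inpainting problem with the same bound up to a factor of two.

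Let $S^*(d,R,\varepsilon)$ be the least $S$ for which some schedule achieves $\mathcal E\le\varepsilon$ for all normalized priors with at most $R$ components and all $(H,\sigma_y)$.

**Corollary 4.2.** *For $R\ge2$, $d\ge C$ and $\exp(-d^{1/50})\le\varepsilon\le c$,*
$$c\,\frac{d^{1/4}}{\varepsilon}\ \le\ S^*(d,R,\varepsilon)\ \le\ C\,\frac{d^{1/4}}{\varepsilon}\log^9\frac{Rd}{\varepsilon}.$$

Thus schedule (3) is minimax optimal over all valid schedules, up to logarithms.

## 5 Consequences for Schedule Design

Let $p_{\rm Select}$ be the selected-label law, and put $\mathcal E_{\rm sur}=d^{-1}\mathbb E_yW_2^2(p_{\rm Oracle},p_{\rm Select})$.

**Corollary 5.1.** *Use schedule (3), with $S\ge C\log(dS)$.*

*(i) For every normalized prior, $J^{W_2}_{\rm MOG}/d\le C\log(dS)/S$.*

*(ii) Under the hypothesis of Theorem 3.1, $\mathcal E_{\rm sur}\le C\kappa\log^9(RdS)/S$.*

*(iii) In the setting of Theorem 4.1, if $\kappa\ge C\log(dS)$, then $\mathcal E_{\rm sur}\ge c\min\{1,\kappa/S\}$.*

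The surrogate is therefore valid without separation once $S$ exceeds $\kappa$ by logarithmic factors. Below $\kappa$, it can report a vanishing error while the true error is of constant order.

The next result concerns the simplest mixture with unequal covariances.

**Proposition 5.2.** *Let $H=0$ and $p(x_0)=\frac12\mathcal N(0,\frac14I)+\frac12\mathcal N(0,\frac12I)$. For every valid schedule with $S\ge2$,*
$$\mathbb P\big(|\hat x_0|^2\ge0.45\,d\big)\le\mathbb P\big(\gamma_{2,N}>\tfrac1{10}\big)\le3\exp\big(-d\min\{\rho_{S-1},1\}^2/120\big).$$

Under the target, the first event has probability tending to $1/2$. Levi and Elad's Wasserstein-oriented heuristic has $\delta_s=0.2\,[4m_s(1-m_s)]^2$, so $\rho_{S-1}\ge5/16$. It therefore produces this event with probability at most $3e^{-d/1300}$, however large $S$ is.

Throughout their bounded four-parameter family, $1-m_{S-1}\ge S^{-2}$, and hence $\rho_{S-1}\ge S^{-3.6}/32$. Every member thus needs $\Omega(d^{5/36})$ steps to reach a small constant error on this prior. Schedule (3) needs polylogarithmically many, since here $\kappa=1$.

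## 6 Related work

**Analytical studies of diffusion inference.** The precision scale, the selected-label surrogate and its covariance deficit are taken from Levi and Elad (2026). Single-Gaussian analyses of discretization and under-dispersion include Hurault et al. (2026), Fallah and Yang (2026), and Perbost et al. (2026). A single Gaussian has no label for the deficit to bias.

**Convergence for mixtures.** Li, Cai and Wei (2025) obtain nearly dimension-free total-variation bounds for mixtures with a shared isotropic covariance. Aghapour and Bayraktar (2026) and Wainwright (2026) give entropy-based bounds in that setting. Controlling the spread of the plausible components by $\log R$ is an idea from this line of work. Here that control must hold along the discretized chain, which may be nearly singular with respect to the exact process. Iguchi and Fearnhead (2026) allow different covariances, assuming approximately low rank and well-separated means. They also divide the chain into an early and a late phase, following the picture of Biroli et al. (2024).

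**General convergence bounds.** Benton et al. (2024) prove KL bounds that are nearly linear in $d$. Jiao, Zhou and Li (2025) obtain $\tilde O(\sqrt d)$ steps in total variation under a high-probability Lipschitz condition. They also give a matching KL lower bound for one Gaussian under standard schedules. Koike (2026) proves sharp Wasserstein rates for weakly log-concave targets, including Gaussian mixtures, with constants exponential in the weak-concavity parameters. Those bounds are not uniform over normalized mixtures. To our knowledge, both the exponent $1/4$ and the polylogarithmic bound for arbitrary bounded covariances are new.

## 7 Conclusion

Under general MoG priors, the oracle bridge sampler has minimax step complexity $\tilde\Theta(d^{1/4}/\varepsilon)$, and one schedule attains it for all priors and degradations. The rate is set by the effect of the covariance deficit on the mixture weights.

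The analysis assumes an exact denoiser, and the lower bound concerns the sampler (1). The constants and the logarithmic power are not optimized, so the results give scaling laws and not numerical step counts. Whether trained denoisers show the same bias is a question for experiment.

## Appendix A: Gaussian facts and one reverse step

### A.1 Standard facts

**(G1)** Let $g\sim\mathcal N(0,I)$, let $Q$ be symmetric, and put
$$\chi=\langle p,g\rangle+\tfrac12(g^\top Qg-\operatorname{tr}Q),\qquad\sigma^2=|p|^2+\|Q\|_F^2.$$
Diagonalizing $Q$ gives $\log\mathbb Ee^{s\chi}\le s^2\sigma^2$ for $|s|\,\|Q\|\le\frac12$. In particular, $\mathbb Ee^{|\chi|/(2\sigma)}\le3$.

**(G2)** Let $W$ be centered Gaussian with covariance $\preceq\sigma^2I$, and let $L\ge1$. With probability at least $1-2e^{-L}$, $\big||W|-(\mathbb E|W|^2)^{1/2}\big|\le C\sigma\sqrt L$.

**(G3)** For every law $\nu$, $W_2^2(\nu,\mathcal N(u,A))\le2\|A\|\,\mathrm{KL}(\nu\,\|\,\mathcal N(u,A))$ (Talagrand, 1996).

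**(G4)** For $A,A'\succeq0$, $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_1$ (Powers and Størmer, 1970). Hence $W_2^2(\mathcal N(u,A),\mathcal N(u',A'))\le|u-u'|^2+\|A-A'\|_1$.

### A.2 Parameters

Appendices A–C use schedule (3). Put $L=C_0\log(RdS)$. The large absolute constant $C_0$ is chosen last, and the constants $C$ below do not depend on it. By enlarging the constant in Theorem 3.1, we may assume $S\ge\kappa L^9$.

Let $1+\eta=(dS)^{1/N}$, $\theta_k=(1+\eta)^k/(4d)$ and $n=\lfloor1/\eta\rfloor$. Then $t_k=\theta_k-\theta_0$, $h_k=\eta\theta_k$ and $\theta_N=S/4$. Moreover,
$$1/S\le\eta\le L/S,\qquad N\eta\le L,\qquad\eta\kappa\le L^{-8}.$$
The eigenvalues of $A_{r,k}$ are at most $\min(v_{r,i},1/\theta_k)$, and $\operatorname{tr}A_{r,k}\le d$. Therefore
$$\theta_k\|A_{r,k}\|_F\le F_k:=\min\big\{\sqrt{\theta_kd},\ \kappa\max(1,\theta_k\sqrt d)\big\}.\tag{5}$$

Let $\Psi^0_k=L^2+L^4\eta^2F_k^2$. Call $k$ *fine* if $\eta\Psi_k^0\le L^{-2}$, and then set $\Psi_k=\Psi^0_k$. Otherwise call $k$ *coarse* and set $\Psi_k=L^8\Psi_k^0$. The fine indices form an initial segment containing $0$. Both $F_k$ and $\Psi_k$ are nondecreasing, and
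$$\Psi_k\ge L^2,\qquad\eta F_k\le L^{-2}\sqrt{\Psi_k},\qquad\eta\Psi_k\ge L^6\ \text{ for coarse }k.\tag{6}$$

### A.3 The exact update

Let $\mathcal F_k=\sigma(y,g_0,\dots,g_{k-1})$. We drop the index $k$ and use primes for step $k+1$. Define
$$a_r=\sqrt h\,(u_r-\bar u),\quad B_r=hA_r,\quad P_r=(I+B_r)^{-1},\quad b_r=\|B_r-\bar B\|_F,\quad V=\sum_r\gamma_r|a_r|^2.$$
If $Y'-Y$ were a true observation $\mathcal N(hx,hI)$ of $x\sim\mathcal N(u_r,A_r)$, then $g$ would have law $\mathcal N(a_r,I+B_r)$. Bayes' rule therefore gives
$$\gamma_r'=\frac{\gamma_re^{\xi_r}}G,\qquad A_r'=A_rP_r,\qquad u_r'=u_r+\sqrt h\,A_r'(g-a_r),\tag{7}$$
where
$$\xi_r=\log\frac{\mathcal N(g;a_r,I+B_r)}{\mathcal N(g;0,I+\bar B)},\qquad G=\sum_r\gamma_re^{\xi_r}.$$
Expanding the densities,
$$\xi_r=\chi_r-\tfrac12\langle a_r,P_ra_r\rangle-\beta_r,\qquad\chi_r=\langle P_ra_r,g\rangle+\tfrac12(g^\top Q_rg-\operatorname{tr}Q_r).\tag{8}$$
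Here $Q_r=(I+\bar B)^{-1}-P_r$ and $\beta_r=f(B_r)-f(\bar B)$, with
$$f(B)=\tfrac12\operatorname{tr}\big[\log(I+B)+(I+B)^{-1}-I\big]=\mathrm{KL}\big(\mathcal N(0,I)\,\|\,\mathcal N(0,I+B)\big).$$
Formulas (7) and (8) hold for any schedule. For schedule (3), $\|B_r\|\le\eta$ and $\|B_r\|_F\le\eta F$. Since $\nabla f(B)=\frac12B(I+B)^{-2}$,
$$\|Q_r\|\le\eta,\qquad\|Q_r\|_F\le b_r,\qquad|\beta_r|\le\eta Fb_r,\qquad f(B_r),f(\bar B)\le\eta^2F^2.\tag{9}$$

### A.4 One-step estimates

Measure the distance of component $r$ from the average by
$$D_r^2=\theta|u_r-\bar u|^2+\theta^2\|A_r-\bar A\|_F^2=|a_r|^2/\eta+b_r^2/\eta^2.$$
Call the state *regular* if $D_r^2\le K(\Psi+\log(1/\gamma_r))$ for all $r$. The absolute constant $K$ is determined in Steps 1 and 2 of Appendix B, which do not use the next lemma.

**Lemma A.1.** *Condition on $\mathcal F_k$, suppose that the state is regular, and put $\zeta=\log\mathbb E[1/G]$.*

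*(a) $V\le C\eta\Psi$ and $\zeta\le C(V+\eta^2\Psi+\eta^2F\sqrt\Psi)$.*

*(b) $\mathbb EV'\le CL\sqrt{\eta\Psi}$.*

*(c) If $k$ is fine, then $\zeta$ and $\sum_r|\mathbb E\gamma_r'-\gamma_r|$ are both at most $C\eta^2(\Psi^2+F\sqrt\Psi)$.*

**Proof.** For $s\in[0,1]$ we have $\sum_r\gamma_r^{1-s}\le R^s\le e^{s\Psi}$. Regularity then gives $\sum_r\gamma_re^{sD_r^2/K}\le e^{2s\Psi}$. Taking $s=1/\Psi$ shows that $\sum_r\gamma_rD_r^m\le C_m\Psi^{m/2}$ for every $m$.

(a) The first bound is the case $m=2$. For the second, Jensen's inequality gives $1/G\le e^{-\bar\xi}$. Apply (G1) to $\bar\chi$, for which $\sigma^2\le V+C\eta^2\Psi$, and use (8) and (9).

(b) By (7), $\sqrt h(u_r'-\bar u)=g-P_r(g-a_r)$. This differs from $\nabla_g\xi_r$ by a vector independent of $r$. Hence
$$\Delta_g\log G=\sum_r\gamma_r'\operatorname{tr}Q_r+\frac{V'}{1+\eta}.$$
Gaussian integration by parts gives $\mathbb E\Delta_g\log G=\mathbb E\langle g,\nabla_g\log G\rangle$, so
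$$\mathbb EV'=(1+\eta)\,\mathbb E\sum_r\gamma_r'\chi_r^*,\qquad\chi_r^*=\langle P_ra_r,g\rangle+g^\top Q_rg-\operatorname{tr}Q_r.$$
Let $T$ be the least number with $|\chi_r|,|\chi_r^*|\le T\sqrt\eta\,D_r$ for all $r$. By (G1), $\mathbb Ee^{T/4}\le6R$, so $\mathbb ET^2\le CL^2$.

Put $U^2=\sum_r\gamma_r'D_r^2$, and note that
$$\log(1/\gamma_r)=\log(1/\gamma_r')+\xi_r-\log G.$$
We have $\sum_r\gamma'_r\log(1/\gamma_r')\le\Psi$ and $\xi_r\le(T+\sqrt\Psi)D_r$. Also $-\log G\le-\bar\xi\le C(T\sqrt\Psi+\Psi)$. Averaging the regularity inequality with weights $\gamma'_r$ gives
$$U^2\le C\big(\Psi+T\sqrt\Psi+(T+\sqrt\Psi)U\big).$$
Thus $U\le C(T+\sqrt\Psi)$, and $\mathbb EV'\le2\sqrt\eta\,\mathbb E[TU]\le CL\sqrt{\eta\Psi}$.

(c) Put $\epsilon=\eta\Psi\le1$, and draw $r\sim\gamma$ independently of $g$. In this part, $O(\cdot)$ denotes a bound in $L^m$ of the pair $(r,g)$. Only finitely many fixed $m$ are needed, and products are bounded by Hölder's inequality.

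By (G1), (8) and (9), $\mathbb E_ge^{\pm m\xi_r}\le\exp(C_m\eta(D_r^2+\Psi))$. The exponential bound at the start of the proof gives $e^{|\xi_r|}=O(1)$. Therefore $1/G\le\sum_j\gamma_je^{-\xi_j}=O(1)$.

Write $\xi_r=l_r+q_r$, where $l_r=\langle P_ra_r,g\rangle=O(\epsilon^{1/2})$ is odd in $g$ and $q_r=O(\epsilon)$ is even. With $s_r=q_r+l_r^2/2$, Taylor's formula gives
$$e^{\xi_r}=1+l_r+s_r+(l_rq_r+l_r^3/6)+O(\epsilon^2).$$
The odd terms have mean zero, and
$$|\mathbb E_gs_r|=\big|\tfrac12|P_ra_r|^2-\tfrac12\langle a_r,P_ra_r\rangle-\beta_r\big|\le\eta|a_r|^2+\eta Fb_r.$$
Hence
$$\sum_r\gamma_r|\mathbb E_ge^{\xi_r}-1|\le C\eta^2(\Psi^2+F\sqrt\Psi).\tag{10}$$
Since $\sum_r\gamma_ra_r=0$ and $\|P_r-I\|\le\eta$, we have $\bar l=O(\epsilon^{3/2})$. So $G=1+\bar s+O(\epsilon^{3/2})$, where $\bar s=O(\epsilon)$ is even. The identity $1/G=2-G+(G-1)^2/G$ and (10) now bound $\zeta$. Finally,
$$\frac{\gamma_r'}{\gamma_r}-1=\frac{e^{\xi_r}-G}G=e^{\xi_r}-G-l_r\bar s+O(\epsilon^2).$$
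The term $l_r\bar s$ is odd, so (10) gives the remaining bound. ∎

## Appendix B: Plausible components stay close

**Proposition B.1.** *There is an event $\mathcal G$ of probability at least $1-e^{-L/2}$ on which*
$$D_{r,k}^2\le K\big(\Psi_{k'}+\log(1/\gamma_{r,k'})\big)\qquad\text{for all }r\text{ and }0\le k\le k'\le N.\tag{11}$$
*In particular, all states are regular on $\mathcal G$.*

**Proof.** The probability is over both $y$ and the sampler's noise. We discard at most $CR^2S^2$ events, each of probability at most $3e^{-L}$, and let $\mathcal G$ be what remains. Define
$$e_r(k)=\frac{|\mu_{r|y}|^2}{8d}+\sum_{i<k}|a_{r,i}|^2,\qquad\bar e(k)=\sum_r\gamma_{r,k}e_r(k),\qquad Z_k=-\sum_{i<k}\log G_i.$$
Thus $e_r(k)$ records the accumulated disagreement between component $r$ and the actual drift.

Let $M=\int e^{|x|^2/(8d)}d\nu_0$. Normalization gives $\mathbb EM=\mathbb Ee^{|x_0|^2/(8d)}\le3$. Discard the event $M>e^L$. Jensen's inequality within component $r$ then gives $\log\gamma_{r,0}\le L-e_r(0)$.

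**Step 1: disagreement controls distance.** Fix $r,j$, and put $\Delta_i=u_{r,i}-u_{j,i}$ and $\omega_i=\theta_i\|A_{r,i}-A_{j,i}\|_F$. Since $A_r'-A_j'=P_r(A_r-A_j)P_j$, each step changes $\omega_i$ by a factor between $(1+\eta)^{-1}$ and $1+\eta$. Over $2n$ steps, $\omega_i$ and $\theta_i$ therefore change by bounded factors.

For $i<i'\le i+2n$, (7) gives
$$\Delta_{i'}-\Delta_i=W-\sum_{l=i}^{i'-1}\sqrt{h_l}\,(A_{r,l+1}a_{r,l}-A_{j,l+1}a_{j,l}),$$
where
$$W=\sum_{l=i}^{i'-1}\sqrt{h_l}\,(A_{r,l+1}-A_{j,l+1})g_l.$$
The matrices are deterministic, so $W$ is Gaussian. Its covariance is $\preceq(2/\theta_i)I$, and $\theta_i\mathbb E|W|^2$ is comparable to $(i'-i)\eta\,\omega_i^2$. Discard the exceptional event of (G2) for every $(r,j,i,i')$.

Fix $k$ and put $\Gamma=e_r(k)+e_j(k)+L$. If $i'\le k$, Cauchy–Schwarz bounds the norm of the subtracted sum by $C\sqrt{\Gamma/\theta_i}$. Therefore
$$\theta_i|\Delta_{i'}-\Delta_i|^2\le C(\omega_i^2+\Gamma),\qquad\omega_i^2\le C\big(\theta_i|\Delta_{i+n}-\Delta_i|^2+\Gamma\big),\tag{12}$$
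where the second bound requires $i+n\le k$.

Suppose that $k\ge2n$. Since $\sum_{l<k}h_l|\Delta_l|^2\le2\Gamma$, some $i\in[k-2n,k-n)$ satisfies $\theta_i(|\Delta_i|^2+|\Delta_{i+n}|^2)\le4\Gamma$. The second bound in (12) then gives $\theta_i|\Delta_i|^2+\omega_i^2\le C\Gamma$. If $k<2n$, this last inequality holds directly at $i=0$, because $\omega_0\le1$.

In both cases, the first bound in (12) with $i'=k$ yields $\theta_k|\Delta_k|^2+\omega_k^2\le C\Gamma$. Averaging over $j$ with weights $\gamma_{j,k}$ and using convexity,
$$D_{r,k}^2\le C\big(e_r(k)+\bar e(k)+L\big).\tag{13}$$

**Step 2: weight controls disagreement.** Apply (G1) with $s=1/8$ and the maximal inequality for nonnegative supermartingales. After discarding one event for each $r$,
$$\sum_{i<k}\chi_{r,i}\le\tfrac18\sum_{i<k}(|a_{r,i}|^2+b_{r,i}^2)+8L\qquad\text{for all }k.$$
Now $\log\gamma_{r,k}=\log\gamma_{r,0}+\sum_{i<k}\xi_{r,i}+Z_k$ and $P_r\succeq I/2$. So (8) and (9) give
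$$\tfrac18e_r(k)\le\log(1/\gamma_{r,k})+Z_k+9L+\sum_{i<k}(b_{r,i}^2+\eta F_ib_{r,i}).$$
Put $e^*(k)=\max_{i\le k}\bar e(i)$ and $\Gamma'=e_r(k)+e^*(k)+L$. By (13), $b_{r,i}\le C\eta\sqrt{\Gamma'}$. By (6), the last sum is then at most
$$CL\eta\Gamma'+CL\eta F_k\sqrt{\Gamma'}\le(C/L)(\Gamma'+\Psi_k).$$

Let $\tau$ be the first $k$ with $Z_k>\Psi_k$, or $\infty$ if there is none. For $k<\tau$ and large $C_0$,
$$e_r(k)\le C\big(\Psi_k+\log(1/\gamma_{r,k})\big)+\tfrac12e^*(k).$$
Averaging over $r$ gives $\bar e(k)\le C\Psi_k+\frac12e^*(k)$. Maximizing over the indices up to $k$ gives $e^*(k)\le C\Psi_k$. Hence $e_r(k)\le C(\Psi_k+\log(1/\gamma_{r,k}))$.

Since $e_r$ is nondecreasing, (13) now proves (11) for all $k'<\tau$, with an absolute constant $K$.

**Step 3: $\tau$ is infinite.** Put $\zeta_i=\log\mathbb E[1/G_i\mid\mathcal F_i]$. Then $\exp(Z_k-\sum_{i<k}\zeta_i)$ is a nonnegative martingale. After discarding one event,
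$$Z_k\le L+\sum_{i<k}\zeta_i\qquad\text{for all }k.$$

For $i\ge1$, let $\tilde V_i=V_i$ if states $i-1$ and $i$ are regular, and let $\tilde V_i=0$ otherwise. By Lemma A.1, $0\le\tilde V_i\le C\eta\Psi_i$ and $\mathbb E[\tilde V_i\mid\mathcal F_{i-1}]\le CL\sqrt{\eta\Psi_i}$. Apply Azuma's inequality, discarding one event for each coarse $k$. By (6),
$$\sum_{1\le i<k}\tilde V_i\le CNL\sqrt{\eta\Psi_k}+C\eta\Psi_k\sqrt{NL}\le C\Psi_k/L.\tag{14}$$

Suppose that $\tau=k\le N$. By Step 2, all states before $k$ are regular. By Lemma A.1(c), the fine indices contribute at most
$$CN\eta\big(L^{-2}\Psi_k+\eta F_k\sqrt{\Psi_k}\big)\le C\Psi_k/L$$
to $\sum_{i<k}\zeta_i$. If a coarse index precedes $k$, then $k$ is coarse. In that case Lemma A.1(a) and (14) bound the contribution of the coarse indices by $C\Psi_k/L$ as well.

Thus $Z_k\le L+C\Psi_k/L<\Psi_k$, which contradicts the definition of $\tau$. ∎

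## Appendix C: Proof of Theorem 3.1

### C.1 The exceptional event

Let $\varrho_k^2=\int|x|^2d\nu_k$. By the Gibbs variational principle, $\nu_k$ minimizes
$$\nu\mapsto\mathrm{KL}(\nu\|\nu_0)+\int\big(\tfrac{t_k}2|x|^2-\langle Y_k,x\rangle\big)d\nu.$$
The same principle gives $\mathrm{KL}(\nu_k\|\nu_0)\ge\frac{\theta_0}2\varrho_k^2-\log M$. Comparing $\nu_k$ with $\nu_0$ and completing the square,
$$\int|x-Y_k/\theta_k|^2d\nu_k\le\int|x-Y_k/\theta_k|^2d\nu_0+8d\log M.$$
Since $\varrho_0^2\le8d\log M$, we get $\varrho_k\le2|Y_k|/\theta_k+6\sqrt{d\log M}$. By (1),
$$|Y_{k+1}|\le(1+2\eta)|Y_k|+6h_k\sqrt{d\log M}+\sqrt{h_k}\,|g_k|.$$
As $(1+2\eta)^N\le(dS)^2$, the fourth moments of $|Y_k|$ and $\varrho_k$ are at most $(dS)^C$.

Consider any variable bounded by $(dS)^C\max_k(1+|Y_k|^2+\varrho_k^2)$. By Cauchy–Schwarz, its expectation on $\mathcal G^c$ is at most $(dS)^{-10}$ when $C_0$ is large. We call contributions of this size *negligible*. They are absorbed in all the bounds below.

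### C.2 One window

**Lemma C.1.** *If $k<k'\le\min(N,k+n)$, then*
$$\mathbb E\,W_2^2\big(\nu_k,\mathbb E[\nu_{k'}\mid\mathcal F_k]\big)\le CL^6\eta\kappa d.$$

**Proof.** Write $\theta,F,\Psi$ for the values at $k'$, and note that $\theta_k\ge\theta/e$.

Call the window *early* if $L\eta F\le1$. Its indices are then fine, and $\Psi\le2L^2$. Otherwise call it *late*. In a late window, $\Psi\le2L^{12}\eta^2F^2$ and $F>\kappa$, so (5) gives $F\le\kappa\theta\sqrt d$. Together with $F^2\le\theta d$, this gives
$$\Psi/\theta\le2L^4\eta d,\qquad\sqrt{d\Psi}/\theta\le2L^6\eta\kappa d\qquad\text{in late windows.}\tag{15}$$

Put $w_r=\mathbb E[\gamma_{r,k'}\mid\mathcal F_k]$, $\mathcal N_r=\mathcal N(u_{r,k},A_{r,k})$ and $\nu^w=\sum_rw_r\mathcal N_r$. We compare both measures with $\nu^w$.

**Error within components.** Condition on $\mathcal F_k$. Let $\mathbb Q$ be the law of $(g_k,\dots,g_{k'-1},J,X)$, where the label $J$ and the point $X$ are drawn from the mixture $\nu_{k'}$. Define $\mathbb Q^*$ in the same way, but draw each $g_i$ from its predictive law $\sum_r\gamma_{r,i}\mathcal N(a_{r,i},I+B_{r,i})$.

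Under $\mathbb Q^*$, the posterior of $(J,X)$ is a martingale, so $X$ given $J=r$ has law $\mathcal N_r$. Under $\mathbb Q$, the label has law $w$ and $X$ has law $\mathbb E[\nu_{k'}\mid\mathcal F_k]$. Data processing and the chain rule give
$$\sum_rw_r\,\mathrm{KL}(\mathbb Q_{X|J=r}\|\mathcal N_r)\le\mathrm{KL}(\mathbb Q\|\mathbb Q^*)=\sum_{i=k}^{k'-1}\mathbb E[I_i\mid\mathcal F_k],$$
where $I_i=f(\bar B_i)-\mathbb E[\log G_i\mid\mathcal F_i]$.

Jensen's inequality gives $I_i\le\eta^2F^2+\zeta_i$. Convexity of KL gives $I_i\le\eta^2F^2+V_i$. Since $V_i\le h_i\varrho_i^2$, the event $\mathcal G^c$ contributes negligibly. By (G3) and the joint convexity of $W_2^2$,
$$\mathbb E\,W_2^2\big(\mathbb E[\nu_{k'}\mid\mathcal F_k],\nu^w\big)\le\frac C\theta\sum_{i=k}^{k'-1}\mathbb EI_i.$$
By Lemma A.1, this is at most $C\eta(F^2+L^4)/\theta$ in an early window and $C(\eta F^2+\Psi)/\theta$ in a late one. Both are at most $CL^4\eta d$, by $F^2\le\theta d$, $1/\theta\le4d$ and (15).

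**Error in the weights.** Put $c_r=|u_{r,k}-\bar u_k|^2+\|A_{r,k}-\bar A_k\|_1$. Leave the common mass of the two mixtures in place, and route the rest through $\mathcal N(\bar u_k,\bar A_k)$. By (G4),
$$W_2^2(\nu_k,\nu^w)\le2\sum_r|w_r-\gamma_{r,k}|\,c_r.$$
Moreover,
$$c_r\le C\Big(\frac{D_{r,k}^2}\theta+\min\Big\{d,\frac{\sqrt d\,D_{r,k}}\theta\Big\}\Big).$$

First consider the labels with $D_{r,k}^2>2K\Psi$. Their expected contribution is at most $2\,\mathbb E\sum(\gamma_{r,k}+\gamma_{r,k'})c_r$, with the sum taken over these labels. On $\mathcal G$, (11) bounds both weights by $\exp(-D_{r,k}^2/(2K))$. The sum is then at most $CdR\Psi e^{-\Psi}$, which is negligible. Off $\mathcal G$, use
$$u_{r,k}=\big(I+(t_{k'}-t_k)A_{r,k}\big)u_{r,k'}-A_{r,k}(Y_{k'}-Y_k).$$
This bounds the sum by $C(d+\varrho_k^2+\varrho_{k'}^2+d^2|Y_{k'}-Y_k|^2)$, so its contribution is again negligible.

Now consider the labels with $D_{r,k}^2\le2K\Psi$. In a late window, (15) gives $c_r\le CL^6\eta\kappa d$, which suffices. In an early window,
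$$c_r\le\frac{CL^2d}{\max(1,\theta\sqrt d)}.$$
Summing Lemma A.1(c) over the window and using (5),
$$\mathbb E\sum_r|w_r-\gamma_{r,k}|\le C\eta(L^4+LF)+2n\,\mathbb P(\mathcal G^c)\le CL^4\eta\kappa\max(1,\theta\sqrt d).$$
The product of the last two bounds is $CL^6\eta\kappa d$. ∎

### C.3 Summing the windows

Let $\tilde\nu_k=\mathbb E[\nu_k\mid y]$, so that $\tilde\nu_0=p(x_0\mid y)$. By convexity, Lemma C.1 also bounds $\mathbb EW_2^2(\tilde\nu_k,\tilde\nu_{k'})$. At most $CL$ windows cover $[0,N]$. The triangle inequality for $(\mathbb EW_2^2)^{1/2}$ gives
$$\mathbb EW_2^2(\tilde\nu_0,\tilde\nu_N)\le CL^8\eta\kappa d\le CL^9\kappa d/S.$$

Finally, couple the output $\bar u_N$ with a draw from $\nu_N$. Up to a negligible term, the cost is
$$\mathbb E\Big[\operatorname{tr}\bar A_N+\sum_r\gamma_{r,N}|u_{r,N}-\bar u_N|^2\Big]\le\frac{d+C\Psi_N}{\theta_N}\le\frac{CL^5d}S.$$
Here we used $\theta_N=S/4$ and $\Psi_N\le2L^2+2L^{12}\eta^2\theta_Nd$. One more triangle inequality proves the theorem. ∎

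## Appendix D: Proofs of the lower bounds

The schedule is now arbitrary and the prior is (4). Write $p=\gamma_{2,k}$, $q=1-p$ and $\ell=\log(p/q)$. Let $v_1\le v_2\le2v_1$ be the two prior variances of a given coordinate. All matrices are diagonal, and $P_2\preceq P_1\preceq2P_2$. With $a=\sqrt h(A_2-A_1)Y$, (7) gives
$$\ell'=\ell+\xi,\qquad\xi=\log\frac{\mathcal N(g;qa,I+B_2)}{\mathcal N(g;-pa,I+B_1)}.$$

### D.1 A supermartingale for every step size

For $0<s\le1$, a Gaussian integral shows that each coordinate contributes
$$\frac s2\log\frac{P_2}{P_1}-\frac12\log\Pi+\frac{sa^2}2\Big[\frac{s(qP_2+pP_1)^2}\Pi-q^2P_2+p^2P_1\Big]\tag{16}$$
to $\log\mathbb E_ge^{s\xi}$, where $\Pi=1-s(P_1-P_2)$.

Bernoulli's inequality gives $\Pi\ge(P_2/P_1)^{sP_1}$. The first two terms therefore sum over coordinates to at most $-s\beta^*/2$, where
$$\beta^*=\sum(1-P_1)\Big(1-\frac{P_2}{P_1}\Big)=\sum\frac{h^2v_1(v_2-v_1)}{(1+tv_1)(1+(t+h)v_1)(1+(t+h)v_2)}.\tag{17}$$
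For $s=1$ we have $\Pi\ge P_2\ge P_1/2$, so
$$\log\mathbb E_ge^\xi\le\tfrac32\langle a,P_1a\rangle-\tfrac12\beta^*.\tag{18}$$

For $s=\frac12$ and $p\le\frac1{10}$, we have $\Pi\ge\frac12(P_1+P_2)\ge qP_2+pP_1$. The bracket in (16) is then at most $P_2(\frac{1+p}2-q^2+2p^2)<0$, so $\mathbb E_ge^{\xi/2}\le1$. Define
$$\Theta(\ell)=\min\{1,3e^{\ell/2}\},$$
which equals one when $p\ge\frac1{10}$. It follows that $\Theta(\ell_k)$ is a supermartingale.

### D.2 From the label to the output

A superscript $(b)$ denotes block $b$. We claim that $|\hat x_0^{(2)}|^2\ge0.45\,d_2$ implies $p_N>\frac1{10}$.

Suppose instead that $p_N\le\frac1{10}$. On the second block, $\bar A\preceq1.1A_1$ and $A_2-A_1\succeq2A_1^2$. Since $\hat x_0=\bar AY_N$ and $d_2\ge0.99d$,
$$2\ell_N=\langle Y_N,(A_2-A_1)Y_N\rangle-\sum\log\frac{1+t_Nv_2}{1+t_Nv_1}\ge\frac{0.9}{1.21}d_2-d\log2>0.$$
This is a contradiction. Consequently, for every $k\le N$,
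$$P_{\rm out}:=\mathbb P\big(|\hat x_0^{(2)}|^2\ge0.45\,d_2\big)\le\mathbb P(p_N>\tfrac1{10})\le\mathbb E\Theta(\ell_k).\tag{19}$$
Under the target, $\mathbb P(|x_0^{(2)}|^2\ge0.49\,d_2)\ge\frac12-e^{-cd}$. Comparing the two events under any coupling gives
$$\mathcal E\ge c\big(\tfrac12-P_{\rm out}-e^{-cd}\big).\tag{20}$$

**Proof of Proposition 5.2.** The arguments above also apply with $d_1=0$. At the first step, $a=0$, $t=0$ and $h=\rho_{S-1}$. By (17), $\beta^*\ge d\min(h,1)^2/30$. By (16), $\mathbb E\Theta(\ell_1)\le3e^{-\beta^*/4}$. Now apply (19). ∎

### D.3 Typical states

We turn to Theorem 4.1. Put $T=\kappa^{1/10}$, which we may take large, and rescale time by $z_k=t_k\sqrt d$ and $\Delta_k=h_k\sqrt d$.

Each block evolves as $Y'=(1+h\bar A)Y+\sqrt h\,g$, with an adapted scalar $\bar A\in[0,A_2]$. The law of $|x+\sqrt h\,g|$ is stochastically increasing in $|x|$. Also,
$$(1+hA_2)^2\,t(1+tv_2)+h\le(t+h)(1+(t+h)v_2).$$
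By induction, $|Y_k^{(b)}|$ lies stochastically between the norms of $\mathcal N(0,t_kI)$ and $\mathcal N(0,t_k(1+t_kv_2)I)$ vectors.

Call state $k$ *typical* if, in both blocks,
$$\tfrac12d_bt_k\le|Y_k^{(b)}|^2\le2d_bt_k(1+t_kv_2).$$
Both blocks have size at least $\kappa^2/16$. By chi-square concentration, all states are typical except with probability at most $\delta=4Se^{-c\kappa^2}$.

If $z_N\le T$, a typical final state gives $|\hat x_0^{(2)}|^2\le t_Nd_2<0.45\,d_2$. Then $P_{\rm out}\le\delta$, and (20) proves the theorem.

Otherwise, let $k^*$ be the first index with $z_{k^*}>T$. For $k<k^*$ we have $t_k\le1$. Hence $A_1\succeq I/5$, and $A_2-A_1\succeq\frac2{15}I$ on the second block. Also $\|\Sigma_2-\Sigma_1\|_F^2\le3d/16$. At a typical state, therefore,
$$z\Delta/200\le|a|^2\le z\Delta,\qquad\langle a,P_1a\rangle\le5z\min(\Delta,\sqrt d).\tag{21}$$
Since $v_2\le2\sqrt d$, the two blocks in (17) give
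$$\beta^*\ge\frac{c\kappa\min(\Delta,1)^2}{(1+z)^3}+c\min(\Delta,\sqrt d)^2.\tag{22}$$

### D.4 Schedules with a long step

Suppose that $\Delta_k\ge T^{-2}$ for some $k<k^*$. By (18) and (21), at typical states each earlier step has $\log\mathbb E_ge^\xi\le8T\Delta_i$. These bounds sum to at most $8T^2$.

At step $k$, put $\tilde\Delta=\min(\Delta_k,\sqrt d)$. Using also (22),
$$\log\mathbb E_ge^\xi\le8T\tilde\Delta-c\tilde\Delta^2-cT^3\le CT^2-cT^3.$$
So the expectation of $e^{\ell_{k+1}}$, on the event that states $0,\dots,k$ are typical, is at most $e^{CT^2-cT^3}$. For large $T$ this gives $\mathbb E\Theta(\ell_{k+1})\le\frac14$. The theorem follows from (19) and (20).

### D.5 Schedules with short steps

Suppose that $\Delta_k<T^{-2}$ for all $k<k^*$. At a typical state, $|a|^2\le T\Delta\le1/T$, $\|B_r\|\le2\Delta$ and $\|P_1-P_2\|_F\le\Delta$. With $Q=P_1-P_2$,
$$\xi=\langle(qP_2+pP_1)a,g\rangle+\tfrac12(g^\top Qg-\operatorname{tr}Q)-\tfrac12\langle a,(q^2P_2-p^2P_1)a\rangle-\beta.$$
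The bias $\beta=f(B_2)-f(B_1)$ is deterministic. Since $\log(P_1/P_2)\ge1-P_2/P_1$, we have $\beta\ge\beta^*/2$.

Let $b=\min(\beta,c_0)$ for a small absolute constant $c_0\le1$. By (22), $b\ge T^3\Delta^2$ when $T$ is large. Put
$$\tilde\xi=\xi+\beta-b\ge\xi,\qquad\epsilon=T^2\Delta^2+b^2\le(1/T+c_0)\,b.$$
In every fixed $L^m$, the odd part of $\tilde\xi$ is $O(\sqrt{T\Delta})$ and its even part is $O(T\Delta+b)$. By (G1) and parity,
$$\mathbb E\tilde\xi=(p-\tfrac12)|a|^2-b+O(\epsilon),\qquad\mathbb E\tilde\xi^2=|a|^2+O(\epsilon),\qquad|\mathbb E\tilde\xi^3|+\mathbb E\big[\tilde\xi^4e^{|\tilde\xi|}\big]=O(\epsilon).\tag{23}$$

**A potential.** Regard $p$ and $q$ as functions of $\ell$, and define
$$\Phi_k(\ell)=p+\alpha_k\sqrt{pq},\qquad\alpha_k=4\exp\frac{z_k^2-T^2}{3200},\qquad\omega=pq+\alpha_k\sqrt{pq}.$$
Then $\partial_\ell\Phi_k=pq+\frac12(q-p)\alpha_k\sqrt{pq}$. We claim that $\partial_\ell\Phi_k\ge\omega/10$ wherever $\Phi_k<1$. This is immediate for $p\le\frac14$. For $p\ge\frac14$, the inequality $\alpha_k\sqrt{pq}<q$ gives $\partial_\ell\Phi_k\ge pq/2$ and $\omega\le5pq$.

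In particular, $\hat\Phi_k=\min(1,\Phi_k)$ is nondecreasing. Since $\alpha_{k^*}\ge4$ and $\sqrt{pq}=qe^{\ell/2}$, we have $\hat\Phi_{k^*}\ge\Theta$ for $p\le\frac1{10}$. By monotonicity this holds everywhere.

The operator $\mathcal L=\frac12\partial_\ell^2+(p-\frac12)\partial_\ell$ satisfies $\mathcal Lp=0$ and $\mathcal L\sqrt{pq}=-\frac18\sqrt{pq}$. The first four derivatives of $\Phi_{k+1}$ at $\ell+x$ are bounded in absolute value by $C\omega e^{|x|}$. Taylor's formula and (23) give
$$\mathbb E_g\Phi_{k+1}(\ell+\tilde\xi)\le\Phi_{k+1}(\ell)-\tfrac18\alpha_{k+1}\sqrt{pq}\,|a|^2-b\,\partial_\ell\Phi_{k+1}(\ell)+C\omega\epsilon.$$
By (21), $\alpha_{k+1}-\alpha_k\le\alpha_{k+1}(|a|^2/8+\Delta^2)$. Also $\partial_\ell\Phi_{k+1}\ge\partial_\ell\Phi_k-C\omega/T$. Choose $c_0$ small and then $T$ large. The right-hand side is then at most $\Phi_k(\ell)-b\omega/20$ wherever $\Phi_k<1$.

Since $\xi\le\tilde\xi$ and $\hat\Phi_{k+1}$ is nondecreasing, every typical state satisfies
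$$\mathbb E[\hat\Phi_{k+1}(\ell_{k+1})\mid\mathcal F_k]\le\hat\Phi_k(\ell_k)-\tfrac1{20}\,b_k\,p_kq_k\,\mathbf 1\{\Phi_k(\ell_k)<1\}.\tag{24}$$

**The accumulated bias.** Let $\mathcal K$ be the set of indices with $z_k\le1$ and $\sum_{i<k}\beta_i\le1$. Fix $k\in\mathcal K$, and stop $\ell$ at the first atypical state. Up to time $k$, the absolute conditional means of its increments sum to at most $2$, and so do the conditional variances.

By Chebyshev's inequality, with probability at least $\frac12$, state $k$ is typical and $|\ell_k|\le6$. On that event $p_kq_k\ge c$. Also $\Phi_k(\ell_k)<1$, because $\alpha_k\le4e^{(1-T^2)/3200}$.

The steps with $z_k\le1$ have total length at least one, so their squared lengths sum to at least $1/S$. By (22),
$$\sum_{k\in\mathcal K}b_k\ge\min\Big\{c_0,\sum_{z_k\le1}\beta_k\Big\}\ge c\min\{1,\kappa/S\}.$$

Sum (24) over $k<k^*$ and use (19). Since $\Phi_0(0)=\frac12+2e^{-T^2/3200}$,
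$$P_{\rm out}\le\tfrac12-c\min\{1,\kappa/S\}+2e^{-T^2/3200}+S\delta.$$
As $S\le e^T$, the last two terms and the term $e^{-cd}$ in (20) are $o(1/S)$ as $T\to\infty$. Inequality (20) now proves Theorem 4.1. ∎

## Appendix E: Proofs of the corollaries

**Proof of Corollary 4.2.** The upper bound follows from Theorem 3.1 and (2). For the lower bound, take $\kappa=d^{1/4}$ in Theorem 4.1. Every $S<cd^{1/4}/\varepsilon$ is at most $\exp(d^{1/40})$, so it gives $\mathcal E>\varepsilon$ for every schedule. ∎

**Proof of Corollary 5.1.** We use the following results of Levi and Elad (2026, Section 6 and Appendix F.2). In a posterior eigendirection of precision $\lambda$, the selected-label variance is
$$\sigma^2=\sum_{k<N}\frac{h_k}{(\lambda+t_{k+1})^2}\le\frac1\lambda.$$
Moreover,
$$\mathbb E_yW_2^2\big(p(x_0\mid y),p_{\rm Select}\big)\le J^{W_2}_{\rm MOG}=\sum_r\pi_r\sum_i\big(\lambda_{r,i}^{-1/2}-\sigma_{r,i}\big)^2.$$

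Under schedule (3), $\lambda\ge1/d\ge\theta_0$, so $\lambda+t_{k+1}\le(1+\eta)(\lambda+t_k)$. Telescoping gives
$$\sigma^2\ge\frac1{1+\eta}\Big(\frac1\lambda-\frac1{\lambda+t_N}\Big).$$
Hence $(\lambda^{-1/2}-\sigma)^2\le\lambda^{-1}-\sigma^2\le\eta/\lambda+1/t_N$. Summing over directions gives $J^{W_2}_{\rm MOG}/d\le\eta+1/t_N$, which proves (i). Parts (ii) and (iii) follow from (i), the triangle inequality, and Theorems 3.1 and 4.1 respectively. ∎
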